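\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Secret Audits and the Leader's Value in Stackelberg Stochastic Differential Games with Asymmetric Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the open-loop Stackelberg game of Zheng and Shi, in which the follower sees a noisy observation and the leader also sees the state noise, when the observation drift $h$ depends on the state. We assume that the controls are unconstrained and enter the dynamics linearly through the state drift only, that the follower's cost is coercive and strongly convex in his control, and that the leader's control and the state noise together satisfy a rank or controllability condition. For nonlinear Lipschitz systems we prove that, if no direction of the follower's control leaves $h$ invariant, the leader can enforce the costs of any admissible control pair with arbitrarily small error. Her value is then the team value, however weak the signal is, and a necessary and sufficient verification theorem follows. For linear-quadratic games with additive noise we remove the condition on $h$ and obtain an exact formula: the leader's value is the infimum of her cost over the pairs at which the follower has no profitable deviation along the zero dynamics. We also give explicit conditions under which no equilibrium exists. A class of scalar games shows that the asymmetry of information is essential.

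\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg stochastic differential game, partial observation, asymmetric information, team value, likelihood ratio, zero dynamics

\section{Introduction}

In a Stackelberg game the leader (she) commits to a strategy, and the follower (he) responds optimally; see Ba\c{s}ar and Olsder \cite{BO}. The leader can never do better than the {\it team value}, which is her optimal cost when she chooses the strategies of both players. The gap between the two values measures what the follower's self-interest costs her.

For stochastic differential games, the usual method replaces the follower by his optimality system, and then solves a control problem for a forward-backward equation. It was developed by Yong \cite{Y02} in the {\it linear-quadratic} (LQ for short) case, by Bensoussan et al. \cite{BCS} for several information structures, and by Shi et al. \cite{SWX} for asymmetric information described by fixed filtrations.

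Zheng and Shi \cite{ZS} introduced a model in which the follower sees only an observation $Y$, with drift $h$, while the leader sees both $Y$ and the state noise $W$. They derived necessary conditions for the leader, assuming that the Girsanov density is adapted to the observation. Their verification theorem for the leader, and their solution of the LQ game, require $h$ to depend on time only. The observation then carries no information about the state, and they single out this restriction as their main unresolved difficulty. Other partially observed games are treated in \cite{ZS2,LMFZ,LS}. Li et al. \cite{LMFZ} give filter feedback formulas for nested linear observations, treating the follower's problem as a standard regulator problem with the leader's control as a given input. Lin and Shi \cite{LS}, whose leader is the less informed player, again remove the state from the follower's observation in order to solve the leader's problem.

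We show that a state-dependent $h$ changes the nature of the game in \cite{ZS}. There the leader's control is a fixed functional of $(W,Y)$, and the follower influences the law of $Y$. Hence the leader can test his behaviour statistically. She can even design the tests so that he cannot see the evidence accumulating, although he observes $Y$ himself.

Two lines of earlier work are close to this idea. The first concerns leaders who can reconstruct the follower's action exactly. Such leaders can often attain the team value; see Ba\c{s}ar and Selbuz \cite{BS}, Ba\c{s}ar \cite{B84}, and the adapted closed-loop example of Hern\'andez et al. \cite{HHHP}. In our model all controls induce equivalent measures, so no deviation is ever detected with certainty. The second line is the theory of moral hazard. Mirrlees \cite{M} approximated the first best in a static model by punishing rare outcomes with extreme likelihood ratios. Holmstr\"om and Milgrom \cite{HM} showed that this conclusion fails when the agent watches a Brownian output and adjusts his effort. That hidden feedback and secret randomization improve incentives is known from Abreu et al. \cite{AMP}, Kandori and Obara \cite{KO} and Rahman \cite{R14}; see Sugaya and Wolitzky \cite{SW} for limits to this gain. Rahman \cite{R12} characterized enforceability by the detectability of profitable deviations, in finite games with transfers and a mediator. Secret excitation of a system also appears in dynamic watermarking \cite{SK}. We borrow the ideas of rare punishments and of secret tests from these works. In our game there are no transfers and no mediator, the observation is public, and the follower can react with unbounded controls.

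We work under hypotheses {\bf(A1)}--{\bf(A3)} of Section 2. In short, the coefficients are Lipschitz, the controls are unconstrained and enter the state drift linearly, the follower's cost is coercive and strongly convex in his control, and the leader's control and $W$ satisfy a rank or controllability condition. The contributions are the following.

(1) For nonlinear systems, suppose that no direction of the follower's control leaves $h$ invariant. Then the costs of every admissible pair can be approximately enforced by bounded controls of the leader, against all nearly optimal responses. The leader's value is the team value, and a pair is an equilibrium if and only if it is team optimal and optimal for the follower (Theorem 3.2). For this class of systems, this settles the verification problem left open in \cite{ZS}. A single bounded scalar sensor of arbitrarily small gain can suffice, in any dimension.

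(2) For LQ games with additive noise, the leader's value is identified without the invariance condition. The follower keeps exactly the deviations along the zero dynamics. The value equals the team value for every cost of the leader if and only if the system from the follower's control to the observed part of the state is left invertible (Theorem 4.1).

(3) If, in such a game, the follower's input matrix and the observation matrix are injective and the weights satisfy an explicit inequality, then there is no Stackelberg equilibrium (Theorem 4.2).

(4) The asymmetry of information cannot be dropped. In a class of scalar games where $W$ enters neither the state nor the costs, a leader who sees $W$ has the team value, and a leader who sees only $Y$ has a strictly larger value (Theorem 4.3).

Section 2 formulates the game. Section 3 constructs the tests and treats nonlinear systems. Section 4 is devoted to LQ games, and Section 5 contains concluding remarks.

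\section{Problem formulation}

Fix $T>0$. Let $W$ and $Y$ be independent standard Brownian motions on $(\Omega,\F,\PP)$, of dimensions $d_1,d_2\ge1$. Let $\F^Y_t$ and $\F_t$ be the augmented filtrations of $Y$ and of $(W,Y)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$, and $\|\cdot\|_\infty$ for the supremum norm, all taken path by path. A {\it bounded} process is bounded uniformly in $(t,\omega)$. The constant $C$ may change from line to line.

A control of the follower is an $\F^Y_t$-progressive process $u$ in $\R^{m_1}$. A control of the leader is an $\F_t$-progressive process $v$ in $\R^{m_2}$. We always require $\|u\|+\|v\|<\infty$ a.s. The state $x=x^{u,v}$ in $\R^n$ solves
\begin{equation}\label{sde}
dx(t)=\big[b(t,x(t))+B_1u(t)+B_2v(t)\big]dt+\sigma(t,x(t))dW(t),\qquad x(0)=x_0,
\end{equation}
where $B_1,B_2$ are constant matrices. Following \cite{ZS}, set
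\[
Z^{u,v}(t)=\exp\Big\{\int_0^th(x)^\top dY-\frac12\int_0^t|h(x)|^2ds\Big\},\qquad d\PP^{u,v}=Z^{u,v}(T)\,d\PP .
\]
The pair $(u,v)$ is {\it regular} if $\E Z^{u,v}(T)=1$ and $\E^{u,v}[\|u\|^2+\|v\|^2]<\infty$. In that case
\[
dY(t)=h(x(t))dt+dW^{u,v}(t),
\]
where $(W,W^{u,v})$ is a standard Brownian motion under $\PP^{u,v}$. A regular pair is {\it admissible} if $\sup_t\E^{u,v}[|u(t)|^p+|v(t)|^p]<\infty$ for every $p\ge1$. For bounded $h$, these are exactly the admissible pairs of \cite{ZS} with unconstrained controls. The costs of the follower ($i=1$) and the leader ($i=2$) are
\[
J_i(u,v)=\E^{u,v}c_i(u,v),\qquad c_i(u,v)=\int_0^Tl_i(t,x,u,v)dt+\Phi_i(x(T)).
\]
All coefficients are Borel, and the following hypotheses are in force throughout the paper.

\smallskip
{\bf(A1)} $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $t$, and $b(\cdot,0),\sigma(\cdot,0)$ are bounded. The function $h:\R^n\to\R^{d_2}$ is Lipschitz with constant $L>0$.

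\smallskip
{\bf(A2)} $l_i$ and $\Phi_i$ are continuously differentiable in $(x,u,v)$, their derivatives have linear growth uniformly in $t$, and $l_i(\cdot,0,0,0)$ is bounded. For some $\kappa>0$ we have $l_1\ge\kappa(|x|^2+|u|^2)$ and $\Phi_1\ge\kappa|x|^2$, and $l_1-\kappa|u|^2$ is convex in $u$.

\smallskip
{\bf(A3)} $B_2\ne0$, and one of the following holds:

(a) there are constant matrices $\Gamma_1,\Gamma_2$ with $B_2\Gamma_1+\sigma(t,x)\Gamma_2=I_n$ for all $(t,x)$;

(b) $b=Ax$, $h=Hx$, $\sigma$ is constant, and the pair $\big(A,(B_2\ \ \sigma)\big)$ is controllable.

\smallskip
Condition (a) holds if $B_2$ is onto, and so in every scalar model with $B_2\neq0$. It also holds if the noise is additive and nondegenerate.

\smallskip
{\bf Problem of the follower.} Given $v$, minimize $J_1(\cdot,v)$ over the set $\mathcal U_1(v)$ of those $u$ for which $(u,v)$ is admissible. For $\gamma\ge0$, let $\Res_\gamma(v)$ be the set of $u\in\mathcal U_1(v)$ whose cost is within $\gamma$ of the infimum.

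\smallskip
{\bf Problem of the leader.} Choose $v$, with $\mathcal U_1(v)\neq\emptyset$, to minimize $J_2$ at the follower's response. We do not assume that an exact response exists or is unique. Therefore we use the optimistic and the pessimistic values
\[
V^-=\inf_v\,\sup_{\gamma>0}\,\inf_{u\in\Res_\gamma(v)}J_2(u,v),\qquad
V^+=\inf_v\,\inf_{\gamma>0}\,\sup_{u\in\Res_\gamma(v)}J_2(u,v).
\]

The team value $V^0$ is the infimum of $J_2$ over all admissible pairs. Clearly $V^0\le V^-\le V^+$. An admissible pair $(u,v)$ is an {\it open-loop Stackelberg equilibrium} if $u\in\Res_0(v)$ and $J_2(u,v)\le V^+$. In \cite{ZS}, an optimal response is selected for every $v$, and the leader minimizes the resulting cost. Every equilibrium in that sense is one in ours, whatever the selection.

A regular pair $(\bar u,\bar v)$ is {\it enforceable} if, for every $\eps>0$, there are a bounded control $v$ and $\gamma>0$ such that
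\[
|J_i(u,v)-J_i(\bar u,\bar v)|\le\eps\qquad\text{for all }u\in\Res_\gamma(v),\ i=1,2.
\]
In that case $V^+\le J_2(\bar u,\bar v)$.

Finally, let $\Lambda=\{d\in\R^n:h(\cdot+d)=h\}$. This is a closed subgroup of $\R^n$. Let $\Lambda_0$ be the largest linear subspace contained in it, and let $\Pi$ be the orthogonal projection onto $\Lambda_0^\perp$. By the structure of closed subgroups of $\R^n$, the group $\Pi\Lambda$ is discrete. Moreover,
\begin{equation}\label{hPi}
|h(x)-h(x')|\le L|\Pi(x-x')|.
\end{equation}
If $h$ is continuously differentiable, then $\Lambda_0=\bigcap_x\ker h_x(x)$.

\section{Enforceability and verification theorem}

Adding a constant to $\Phi_1$ does not affect the game, so in this section we assume $c_1\ge1$. Then {\bf(A2)} gives
\begin{equation}\label{dom}
1+\|x\|^2+|x(T)|^2+\|u\|^2\le Cc_1,\qquad |c_2|\le C(c_1+\|v\|^2).
\end{equation}
Let $\B_R$ be the set of controls of the follower with $\|u\|\le R$ a.s., and let $\B=\bigcup_R\B_R$. We often use locality: on the event where two control pairs coincide, so do their states, densities and costs.

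\subsection{The problem of the follower}

We first show that nearly optimal responses can be truncated, and that the leader can use $W$ as a private lottery.

\begin{lemma}\label{basic}
{\rm(i)} If $W$ is an $\F_t$-Brownian motion under $\mathbb Q\sim\PP$, then for $p\ge2$,
\[
\begin{aligned}
&\E^{\mathbb Q}\|x^{u,v}\|_\infty^p\le C_p\E^{\mathbb Q}\big[1+\|u\|^p+\|v\|^p\big],\\
&\E^{\mathbb Q}\|x^{u,v}-x^{u',v'}\|_\infty^2\le C\E^{\mathbb Q}\big[\|u-u'\|^2+\|v-v'\|^2\big].
\end{aligned}
\]
{\rm(ii)} If $\|u_k-u\|+\|v_k-v\|\to0$ in probability, then the states (uniformly in time), the densities and the costs $c_i$ converge in probability.

\noindent{\rm(iii)} Every regular pair satisfies $\E[Z^{u,v}(T)\log Z^{u,v}(T)]\le CJ_1(u,v)$.

\noindent{\rm(iv)} For each $R$, all pairs with $\|u\|,\|v\|\le R$ a.s. are regular, and their variables $Z^{u,v}(T)c_i(u,v)$ form a uniformly integrable family under $\PP$.
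\end{lemma}

\begin{proof}
Part (i) follows from the Burkholder--Davis--Gundy and Gronwall inequalities. For (ii), apply (i) up to the time at which $\int_0^t(|u_k-u|^2+|v_k-v|^2)ds$ reaches a small level. Part (iii) follows from \eqref{dom} and the identity $\log Z(T)=\int_0^Th^\top dW^{u,v}+\frac12\|h(x)\|^2$. In (iv), the same identity at localizing times, together with (i), bounds $\E[Z\log Z]$ in terms of $R$. Thus $Z$ is a martingale and the densities are uniformly integrable. Finally, $\E[\one_DZ|c_i|]\le(\E^{u,v}c_i^2)^{1/2}(\E[\one_DZ])^{1/2}$ for every event $D$.
\end{proof}

\begin{lemma}\label{trunc}
{\rm(i)} For every regular pair $(u,v)$ there are bounded pairs $(u_k,v_k)$ such that $\|u_k-u\|+\|v_k-v\|\to0$ in probability, $J_i(u_k,v_k)\to J_i(u,v)$ for $i=1,2$, and $\E^{u_k,v_k}\|v_k\|^2\to\E^{u,v}\|v\|^2$. If $v$ is bounded, we may take $v_k=v$.

\noindent{\rm(ii)} Given $M,\eps>0$, there are $R,\gamma>0$ with the following property. If $|v|\le M$ and $u\in\Res_\gamma(v)$, then some $u'\in\B_R$ satisfies $|J_i(u',v)-J_i(u,v)|\le\eps$ for $i=1,2$.
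\end{lemma}

\begin{proof}
Let $u^r(t)=u(t)\one_{\{\int_0^t|u|^2\le r\}}$, and define $v^r$ likewise. Put $\mathcal E=\|u\|^2\vee\|v\|^2$ and $D_r=\{\mathcal E>r\}$. Let $x^r,\PP^r$ correspond to $(u^r,v^r)$. By locality, $\PP^r$ and $\PP^{u,v}$ agree off $D_r$. So they give the same mass to $D_r$ and the same law to $\mathcal E\wedge r$.

Take $s>1$ and $r=s^4$, and put $e_s=\E^{u,v}[\mathcal E\wedge r-\mathcal E\wedge s]$. Lemma \ref{basic}(i) gives $\E^r\|x^s\|_\infty^4\le Cs^2$ and $\E^r\|x^r-x^s\|_\infty^2\le Ce_s$. Also $(r-s)\PP^r(D_r)\le e_s$ and $\PP^r(D_r)\le s^{-4}\E^{u,v}\mathcal E$. Since $|c_i(u^r,v^r)|\le C(r+\|x^r\|_\infty^2)$, we obtain
\begin{equation}\label{tail}
\E^r\big[\one_{D_r}|c_i(u^r,v^r)|\big]\le C\big(s^{-1}(\E^{u,v}\mathcal E)^{1/2}+e_s\big).
\end{equation}

(i) The right side of \eqref{tail} tends to zero as $s\to\infty$, so $J_i(u^r,v^r)\to J_i(u,v)$. For fixed $r$, approximate $(u^r,v^r)$ by $(u^r\one_{\{|u|\le k\}},v^r\one_{\{|v|\le k\}})$ and use Lemma \ref{basic}(ii) and (iv). The same argument applies to the cost $\|v\|^2$.

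(ii) Let $\gamma\le1$. Comparison with the zero control gives $\E^{u,v}\mathcal E\le C_M$. Choose $s_0>1+M^2T$ large, and put $s_{k+1}=s_k^4$. Then $\sum_ke_{s_k}\le C_M$. Hence the right side of \eqref{tail} is at most $\gamma$ for some $s=s_k$, with $k$ bounded in terms of $M$ and $\gamma$. For this $s$ we have $v^r=v$, and (i) gives $J_1(u,v)\le J_1(u^r,v)+\gamma$. Cancelling the contributions of $D_r^c$ yields $\E^{u,v}[\one_{D_r}c_1(u,v)]\le2\gamma$. By \eqref{dom} and \eqref{tail}, $|J_i(u^r,v)-J_i(u,v)|\le C_M\gamma$. Take $\gamma$ small.
\end{proof}

A {\it lottery} $\mu$ consists of finitely many bounded controls $v^j$ of the leader, with probabilities $p_j$. For $u\in\B$, put $J_i(u,\mu)=\sum_jp_jJ_i(u,v^j)$. Let $\Res_\gamma(\mu)$ be the set of $\gamma$-minimizers of $J_1(\cdot,\mu)$ in $\B$. Lotteries are only a device of the proof, as the next lemma shows.

\begin{lemma}\label{pure}
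For every lottery $\mu$ and $\eps>0$ there are a bounded control $v$ and $\gamma>0$ with the following property. For each $u\in\Res_\gamma(v)$ there is $u'\in\Res_\eps(\mu)$ with $|J_i(u,v)-J_i(u',\mu)|\le\eps$ for $i=1,2$.
\end{lemma}

\begin{proof}
For small $\tau>0$, let $j_\tau$ be a function of $W(\tau)$ with law $(p_j)$, and put $v_\tau=v^{j_\tau}\one_{(\tau,T]}$. We claim that, for each $R$,
\begin{equation}\label{unif}
\sup_{u\in\B_R}|J_i(u,v_\tau)-J_i(u,\mu)|\to0\qquad\text{as }\tau\downarrow0.
\end{equation}
The filtrations generated by $Y$ and the increments of $W$ after $\tau$ increase to $\F_t$ as $\tau\downarrow0$. So the optional projections $v^j_\tau$ of $v^j$ onto them are uniformly bounded, and $\E\|v^j_\tau-v^j\|^2\to0$. Solve \eqref{sde} with the controls $(u,v^j_\tau)$ and the diffusion coefficient $\sigma\one_{(\tau,T]}$. Denote the resulting state by $\tilde x^j$, and the resulting product $Z(T)c_i$ by $\zeta^j$. Then $\zeta^j$ is independent of $j_\tau$.

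By the usual stability estimate, the states of $(u,v^j)$ and of $(u,v^j\one_{(\tau,T]})$ differ from $\tilde x^j$ by $o(1)$ in $L^2(\PP;C[0,T])$, uniformly in $u\in\B_R$. Their products $Z(T)c_i$ therefore differ from $\zeta^j$ by $o(1)$ in probability, and by Lemma \ref{basic}(iv) also in $L^1$, uniformly in $u$. By locality and independence,
\[
J_i(u,v_\tau)=\sum_j\E[\one_{\{j_\tau=j\}}\zeta^j]+o(1)=\sum_jp_j\E\zeta^j+o(1)=J_i(u,\mu)+o(1).
\]
This proves \eqref{unif}.

The controls $v_\tau$ have a common bound. Take $R$ and $\gamma\le\eps/5$ from Lemma \ref{trunc}(ii), with tolerance $\eps/5$. Enlarge $R$ so that $\B_R$ contains some $u_0\in\Res_{\eps/5}(\mu)$. Choose $\tau$ so that the suprema in \eqref{unif} are at most $\eps/5$. For $u\in\Res_\gamma(v_\tau)$, Lemma \ref{trunc}(ii) gives $u'\in\B_R$ with $|J_i(u,v_\tau)-J_i(u',\mu)|\le2\eps/5$. Lemma \ref{trunc}(i) gives $J_1(u,v_\tau)\le J_1(u_0,v_\tau)+\gamma$. Hence $J_1(u',\mu)\le J_1(u_0,\mu)+4\eps/5$, so $u'\in\Res_\eps(\mu)$.
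\end{proof}

\subsection{The problem of the leader}

We now construct the tests. Fix $0\le s<s+\tau_0\le T$. A {\it probe} is a deterministic Lipschitz path $\theta:[s,s+\tau]\to\R^n$ with $\theta(s)=0$ and duration $\tau\le\tau_0$. Under {\bf(A3)}(b) we require it to take values in the range of $(B_2\ \ \sigma)$, and we let $\Gamma_1,\Gamma_2$ be the blocks of the pseudo-inverse of this matrix. In both cases,
\begin{equation}\label{realize}
(B_2\Gamma_1+\sigma\Gamma_2)\dot\theta=\dot\theta .
\end{equation}
Given $u,\bar u\in\B_R$ and $\F_s$-measurable initial values, let $X$ solve
\begin{equation}\label{probeeq}
dX=[b(t,X)+B_1u]dt+\sigma(t,X)dW+d\theta,\qquad t\in[s,s+\tau],
\end{equation}
and let $\bar X$ solve the same equation with $\bar u$. Put $\delta=X-\bar X$ and $g=h(X)-h(\bar X)$. The log-likelihood ratio accumulated during the probe is
\begin{equation}\label{ell}
\ell^\theta=\int_s^{s+\tau}g^\top dY-\int_s^{s+\tau}g^\top h(\bar X)dt-\frac12\int_s^{s+\tau}|g|^2dt .
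\end{equation}

The next lemma is the key step. It says that, for a {\it typical} Brownian path $Y$, one of finitely many probes produces arbitrarily strong evidence of a deviation. It is essential that $\rho$ and $n_0$ do not depend on the strength $K$ of the evidence.

\begin{lemma}\label{probe}
Let $z\in\R^n$, $d\notin\Lambda$, $R>0$ and $\alpha\in(0,1)$. There are $\rho\in(0,1]$ and $n_0\ge1$ with the following property. For every $K$ there are finitely many probes $\theta_j$ and events $E_j$, where $E_j$ is determined by the increments of $Y$ during $\theta_j$, such that $\sum_j\PP(E_j)\le n_0$ and
\[
\PP\Big(\bigcup_j\big(E_j\cap\{\ell^{\theta_j}\ge K\}\big)\,\Big|\,F\Big)\ge1-\alpha .
\]
This holds for all $u,\bar u\in\B_R$, all initial values, and all non-null $F\in\F_s$ on which $|\bar X(s)-z|\le\rho$ and $|\delta(s)-d|\le\rho$.
\end{lemma}

\begin{proof}
We work under $\PP(\cdot\,|F)$, with expectation $\E_F$. All bounds below are uniform in $u,\bar u$, the initial values and $F$. The probe cancels in the equation for $\delta$, so Gronwall's inequality gives
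\begin{equation}\label{short}
\E_F\sup|\delta-\delta(s)|^2\le C\tau,\qquad
\E_F\sup|\bar X-\bar X(s)-\theta|^2\le C\tau(1+\sup|\theta|)^2 .
\end{equation}
Here the suprema are over $[s,s+\tau]$, and $C$ depends on $z,d,R$ but not on $\theta,\tau,\rho$. In particular, $\E_F\sup|g|^2\le C$. The function $\psi(y)=h(y+d)-h(y)$ is bounded and not identically zero. In Cases 1 and 2 we assume {\bf(A3)}(a) and obtain $n_0=1$.

\smallskip
{\it Case 1: $\psi$ is not constant.} Choose $y_+,y_-$ with $\psi(y_\pm)=m\pm e$, where $e\ne0$. Put
\[
\rho=\min\big\{1,\ \alpha|e|/(192L\sqrt{d_2})\big\}.
\]
Divide $[s,s+\tau]$ into $k\ge2$ equal cells $[t_{i-1},t_i]$, and let $\Delta_iY$ be the increment of $Y$ over the $i$th cell. For $j\in\{+,-\}^k$, let $E_j$ be the event that $e^\top\Delta_iY$ has sign $j_i$ for every $i$. These events partition $\Omega$ up to a null set. Define $\theta_j$ as follows: during the first fraction $1/k$ of the $i$th cell, $z+\theta_j$ moves linearly to $y_{j_i}$, and it stays there for the rest of the cell. These probes are bounded independently of $k$ and $\tau$.

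Enlarge the filtration at time $s$ by $\Delta_1Y,\dots,\Delta_kY$. Then $W$ remains a Brownian motion, and the Brownian bridge decomposition gives
\[
dY=d\tilde Y+\beta\,dt,\qquad\beta(t)=\frac{Y(t_i)-Y(t)}{t_i-t}\quad\text{for }t\in[t_{i-1},t_i),
\]
where $\tilde Y$ is a Brownian motion in the enlarged filtration. Stochastic integrals of continuous $\F_t$-adapted processes are the same in both filtrations; see \cite[Chapters II and VI]{P}. Each $E_j$ is now known at time $s$. We may therefore put $\theta=\theta_j$ on $E_j$, and glue $X,\bar X,g,\ell^\theta$ in the same way. Formulas \eqref{probeeq}--\eqref{short} remain valid, with $\sup|\theta|$ replaced by the common bound of the probes.

By \eqref{short}, we can fix $\tau$, independently of $k$, so that both suprema there are at most $\rho$ on an event $\Omega_0$ of probability at least $1-\alpha/4$. On $\Omega_0$ we have $|\bar X-z-\theta|\le2\rho$ and $|\delta-d|\le2\rho$. Thus $|g-\psi(z+\theta)|\le6L\rho$ there.

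On $E_j$, let $g^0=m+j_ie$ in the $i$th cell. Then $g^0=\psi(z+\theta)$ outside the set $I_0$ of transition times, and
\[
\int(g^0)^\top dY=m^\top\big(Y(s+\tau)-Y(s)\big)+\sum_{i=1}^k|e^\top\Delta_iY| .
\]
Since $\E_F|\beta(t)|\le\sqrt{d_2/(t_i-t)}$, we have $\E_F\int|\beta|dt\le2\sqrt{d_2\tau k}$ and $\E_F\int_{I_0}|\beta|dt\le C$. The integral $\int(g-g^0)^\top d\tilde Y$ and the last two terms of \eqref{ell} are bounded in $L^1$, uniformly in $k$. Consequently, on $\Omega_0$,
\[
\ell^\theta\ge\sum_{i=1}^k|e^\top\Delta_iY|-6L\rho\int|\beta|dt-\zeta_k,\qquad\text{where }\E_F|\zeta_k|\le C.
\]
The sum has mean $|e|\sqrt{2\tau k/\pi}$ and bounded variance. So, for large $k$, each of the inequalities
\[
\sum_i|e^\top\Delta_iY|\ge\tfrac12|e|\sqrt{\tau k},\qquad\int|\beta|dt\le\frac8\alpha\sqrt{d_2\tau k},\qquad\zeta_k\le\frac{4C}\alpha
\]
fails with probability at most $\alpha/4$. Hence $\ell^\theta\ge\frac14|e|\sqrt{\tau k}-4C/\alpha$ with probability at least $1-\alpha$. Take $k$ large.

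\smallskip
{\it Case 2: $\psi\equiv e\neq0$.} Then $h(y-kd)=h(y)-ke$ for integers $k$, so $h(z-rd)+re$ is bounded for $r\ge0$. Put $\rho=\min\{1,|e|/(20L)\}$. We use the single event $\Omega$ and the single probe $\theta(t)=-kd(t-s)/\tau$, where $k\ge1$. By \eqref{short}, we can fix $\tau$, independently of $k$, so that $|\delta-d|\le2\rho$ and $|\bar X-z-\theta|\le2\rho k$ throughout the probe with probability at least $1-\alpha/2$. On this event,
\[
|g-e|\le\frac{|e|}{10},\qquad\Big|h(\bar X)+k\frac{t-s}\tau e\Big|\le C+\frac{k|e|}{10}.
\]
Therefore $-\int g^\top h(\bar X)dt\ge k\tau|e|^2/3-C$. The other two terms of \eqref{ell} are bounded in $L^1$, uniformly in $k$. Take $k$ large.

\smallskip
{\it Case 3: {\bf(A3)}{\rm(b)} holds.} Now $Hd\neq0$. Choose $\rho$ so that $Hd'\ne0$ whenever $|d'-d|\le\rho$. The path $\delta$ does not depend on the probe. On $F$ it belongs to the compact set $\mathcal D\subset C([s,s+\tau_0];\R^n)$ of solutions of $\dot\delta=A\delta+B_1w$ with $|\delta(s)-d|\le\rho$ and $\|w\|\le2R$. A probe adds $y^\theta(t)=\int_s^te^{A(t-r)}d\theta(r)$ to $\bar X$. Thus
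\[
\ell^{k\theta}=\ell^{0}-k\int_s^{s+\tau}(H\delta)^\top Hy^\theta dt,
\]
where $\ell^0$, which corresponds to the zero probe of the same duration, is bounded in $L^1$.

For $\delta\in\mathcal D$, choose $t>s$ with $H\delta(t)\neq0$. By controllability, some probe has $y^\theta(t)=\delta(t)$. The integrand above is then continuous and not identically zero. After shortening this probe and possibly changing its sign, the integral is negative. By compactness, there are probes $\theta_1,\dots,\theta_{n_0}$ and $c>0$ such that, for every $\delta\in\mathcal D$, one of the integrals is below $-c$. Use the probes $k\theta_j$ with $k$ large, and $E_j=\Omega$.
\end{proof}

In the next two lemmas we fix a bounded pair $(\bar u,\bar v)$, with state $\bar x$ and density $\bar Z$. Put $\delta^u=x^{u,\bar v}-\bar x$. We call $u\in\B$ an {\it $R$-deviation} if
\[
\PP\big(\|u\|\le R,\ \|\Pi\delta^u\|_\infty>1/R\big)>1/R .
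\]

\begin{lemma}\label{audit}
For every sufficiently large $R$ there is a constant $C_0$ with the following property. For every $M$ there are a lottery $\nu$ and a number $a\ge1$ such that

{\rm(i)} $J_1(\bar u,\nu)\le a$;

{\rm(ii)} $J_1(u,\nu)\ge Ma$ for every $R$-deviation $u$;

{\rm(iii)} $|J_2(u,\nu)|\le C_0J_1(u,\nu)+a$ for every $u\in\B$.
\end{lemma}

\begin{proof}
If $\Pi=0$, there are no $R$-deviations and we take $\nu=\bar v$. Assume $\Pi\ne0$, and put $\eta=1/R$. Let $R\ge1$ be so large that $\bar u\in\B_R$ and every nonzero element of $\Pi\Lambda$ has norm greater than $\eta$.

\smallskip
{\it Step 1: finitely many tests.} By Lemma \ref{basic}(i) and Kolmogorov's criterion, the $\PP$-laws of $(\bar x,\delta^u,\log(Z^{u,\bar v}/\bar Z))$, for $u\in\B_R$, are tight on path space. So there are $K_0\ge1$ and an integer $q$ such that, for every $u\in\B_R$, the following event has probability at least $1-\eta/2$: the three processes are bounded by $K_0$, and $\delta^u$ oscillates by at most $\eta/2$ on intervals of length $T/q$.

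Suppose that this event occurs and that $\|\Pi\delta^u\|_\infty>\eta$. Consider the first time at which $|\Pi\delta^u|=\eta$, and the last grid time $s\in\{0,T/q,\dots,T-T/q\}$ not after it. Then $(\bar x(s),\delta^u(s))$ lies in the compact set
\[
\mathcal K=\{(z,d):|z|,|d|\le K_0,\ \eta/2\le|\Pi d|\le\eta\}.
\]
No point of $\mathcal K$ has $d\in\Lambda$.

At each grid time, apply Lemma \ref{probe} to the points of $\mathcal K$, with $\tau_0=T/(2q)$ and $\alpha=\eta/(4q)$. Partition $\mathcal K$ into finitely many Borel sets, each inside one of the resulting neighbourhoods. A {\it test} $i$ is a grid time $s_i$ together with one set of its partition. For each $K$, the lemma provides probes $\theta_{ij}$ and events $E_{ij}$ with
\[
\sum_{i,j}\PP(E_{ij})\le n_1,\qquad\text{where $n_1$ does not depend on $K$.}
\]
The probe $\theta_{ij}$ ends at a time $t_{ij}\le T_0:=T-T/(2q)$. For $u\in\B$, put
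\[
\ell_{ij}^u=\log\frac{Z^{u,\bar v}(s_i)}{\bar Z(s_i)}+\ell^{\theta_{ij}},
\]
where $X$ and $\bar X$ start from $x^{u,\bar v}(s_i)$ and $\bar x(s_i)$.

Say that test $i$ fails if $(\bar x(s_i),\delta^u(s_i))$ lies in its set and none of the events $E_{ij}\cap\{\ell^{\theta_{ij}}\ge K\}$ occurs. At a fixed time the sets are disjoint. So, for $u\in\B_R$, some test fails with probability at most $q\alpha=\eta/4$. A general $u\in\B$ agrees on $\{\|u\|\le R\}$ with its truncation, which lies in $\B_R$. By locality we conclude that
\begin{equation}\label{detect}
\sum_{i,j}\PP\big(E_{ij}\cap\{\ell^u_{ij}\ge K-K_0\}\big)\ge\eta/4\qquad\text{for every $R$-deviation }u.
\end{equation}

{\it Step 2: penalties.} Let $v_{ij}$ equal $\bar v$ on $[0,s_i]$, equal $\Gamma_1\dot\theta_{ij}$ on $(s_i,t_{ij}]$, and vanish afterwards. Extend $\theta_{ij}$ by constants to $[0,T]$. Let $D_{ij}$ be the Cameron--Martin density under which $W-\Gamma_2\theta_{ij}$ and $Y$ are independent Brownian motions. By \eqref{realize}, the state equation for $(u,v_{ij})$ on $[s_i,t_{ij}]$ is \eqref{probeeq}, driven by this new Brownian motion. The shift changes nothing before $s_i$, and $u,\bar u$ are functionals of $Y$. Hence the law of
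\[
\Big(Y,\ \log\frac{Z^{u,v_{ij}}(t_{ij})}{Z^{\bar u,v_{ij}}(t_{ij})}\Big)
\]
under $D_{ij}\,d\PP$ is the law of $(Y,\ell^u_{ij})$ under $\PP$. Define the bounded $\F_{t_{ij}}$-measurable variables
\[
\xi_{ij}=\one_{E_{ij}}\min\Big\{\frac{D_{ij}}{Z^{\bar u,v_{ij}}(t_{ij})},\,K_1\Big\}.
\]
Here $K_1$ is so large that $\sum_{i,j}\E[D_{ij};\,D_{ij}>K_1Z^{\bar u,v_{ij}}(t_{ij})]\le\eta/8$. This choice does not involve $u$. Since $\E^{u,v_{ij}}\xi_{ij}=\E[Z^{u,v_{ij}}(t_{ij})\xi_{ij}]$, we get from \eqref{detect} that
\begin{equation}\label{power}
\sum_{i,j}\E^{\bar u,v_{ij}}\xi_{ij}\le n_1,\qquad\sum_{i,j}\E^{u,v_{ij}}\xi_{ij}\ge\frac\eta8e^{K-K_0}\quad\text{for every $R$-deviation }u.
\end{equation}

{\it Step 3: carrying out the penalties.} Let $N$ be the number of pairs $(i,j)$, and let $C_K\ge1$ bound all the $\|v_{ij}\|^2$. Choose a unit vector $f$ with $B_2f\ne0$. Let $\nu$ be the uniform lottery on the controls
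\[
v'_{ij}=v_{ij}+\sqrt{NC_K\xi_{ij}}\,f\,\one_{(T_0,T]}.
\]
In the rest of the proof, $C$ does not depend on $K$ or $u$. Let $u\in\B$, and let $x$ be the state of $(u,v'_{ij})$. For $t\in[T_0,T]$,
\[
(T-t)\sqrt{NC_K\xi_{ij}}\,B_2f=x(T)-x(t)-\int_t^T(b+B_1u)dr-\int_t^T\sigma\,dW .
\]
Take second moments under $\PP^{u,v'_{ij}}$, which agrees with $\PP^{u,v_{ij}}$ on $\F_{T_0}$. Integrating over $t$ and using \eqref{dom}, we find
\begin{equation}\label{pun}
NC_K\E^{u,v_{ij}}\xi_{ij}\le CJ_1(u,v'_{ij}).
\end{equation}
We also have $\|v'_{ij}\|^2\le C_K+TNC_K\xi_{ij}$. Lemma \ref{basic}(i) and \eqref{power} now give $J_1(\bar u,\nu)\le CC_K$. Inequalities \eqref{dom} and \eqref{pun} give $|J_2(u,\nu)|\le CJ_1(u,\nu)+CC_K$. For an $R$-deviation, \eqref{power} and \eqref{pun} give $J_1(u,\nu)\ge C^{-1}e^KC_K$. Take $a=CC_K$ and $K$ large.
\end{proof}

The leader will run the lottery $\nu$ with a small probability. One difficulty remains: the follower might deviate slightly and accept penalties which are expensive for the leader. We exclude this by choosing the probability through a pigeonhole argument.

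\begin{lemma}\label{force}
For every $\eps>0$ there are a bounded control $v$ and $\gamma>0$ such that, for each $u\in\Res_\gamma(v)$, some $u'\in\B$ satisfies
\begin{gather}
|J_i(u,v)-J_i(u',\bar v)|\le\eps\ \ (i=1,2),\qquad J_1(u',\bar v)\le J_1(\bar u,\bar v)+\eps,\label{f1}\\
\PP\big(\|\Pi\delta^{u'}\|_\infty>\eps\big)+\E|Z^{u',\bar v}(T)-\bar Z(T)|\le\eps.\label{f2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\bar J=J_1(\bar u,\bar v)$. We first claim that, for large $R$, \eqref{f2} holds for every $u'\in\B$ which is not an $R$-deviation and satisfies $J_1(u',\bar v)\le2\bar J+2$.

Let $u_k$ be such controls for $R=R_k\to\infty$. Put $Z_k=Z^{u_k,\bar v}(T)$ and $\Omega_k=\{\|\Pi\delta^{u_k}\|_\infty\le1/R_k\}$. By Lemma \ref{basic}(iii), the $Z_k$ are uniformly integrable. Hence
\[
\E[Z_k\one_{\Omega_k^c}]\le CR_k^{-2}+\E\big[Z_k\one_{\Omega_k^c\cap\{\|u_k\|\le R_k\}}\big]\to0 .
\]
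By \eqref{hPi}, $\one_{\Omega_k}(Z_k-\bar Z(T))\to0$ in probability, and therefore in $L^1$. Thus $\E[\bar Z(T)\one_{\Omega_k}]\to1$. It follows that $\PP(\Omega_k)\to1$ and $Z_k\to\bar Z(T)$ in $L^1$. This proves the claim. Fix such an $R$, and the constant $C_0$ of Lemma \ref{audit}.

Let $\gamma_1\in(0,1/2]$. Choose an integer $k_0\ge(\bar J+1)/\gamma_1$ and $M>2^{k_0}(2\bar J+6)$, and take $\nu,a$ from Lemma \ref{audit}. Let $\mu_\lambda$ play $\nu$ with probability $\lambda$, and $\bar v$ otherwise. Put $\varphi(\lambda)=\inf_{\B}J_1(\cdot,\mu_\lambda)$ and $\lambda_k=2^{-k}\gamma_1/a$. Comparison with $\bar u$ gives $0\le\varphi(\lambda_k)\le\bar J+\gamma_1$. By telescoping, some $\lambda=\lambda_k$ with $0\le k<k_0$ satisfies
\[
\varphi(\lambda)-\varphi(\lambda/2)\le\gamma_1 .
\]
Let $u'\in\Res_{\gamma_1}(\mu_\lambda)$. Then
\begin{equation}\label{nominal}
J_1(u',\bar v)\le(\bar J+2\gamma_1)/(1-\gamma_1)\le2\bar J+2 .
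\end{equation}
Moreover,
\[
\frac\lambda2\big[J_1(u',\nu)-J_1(u',\bar v)\big]=J_1(u',\mu_\lambda)-J_1(u',\mu_{\lambda/2})\le\varphi(\lambda)+\gamma_1-\varphi(\lambda/2)\le2\gamma_1 .
\]
Hence $\lambda J_1(u',\nu)\le(2\bar J+6)\gamma_1<\lambda Ma$. By Lemma \ref{audit}(ii), $u'$ is not an $R$-deviation, so \eqref{f2} holds. By Lemma \ref{audit}(iii) and \eqref{dom},
\[
|J_i(u',\mu_\lambda)-J_i(u',\bar v)|\le\lambda|J_i(u',\nu)|+\lambda|J_i(u',\bar v)|\le C\gamma_1 .
\]
Here $C$ does not depend on $\gamma_1$, because $C_0$ does not depend on $M$. Take $\gamma_1$ small, and apply Lemma \ref{pure} to $\mu_\lambda$ with tolerance $\gamma_1$. Together with \eqref{nominal}, this gives \eqref{f1}.
\end{proof}

Thus the leader can prescribe the path $\Pi x$ at negligible cost. We say that a sequence of regular pairs $(u_k,v_k)$ {\it mimics} a regular pair $(\bar u,\bar v)$ if
\[
\|v_k-\bar v\|+\|\Pi(x^{u_k,v_k}-x^{\bar u,\bar v})\|_\infty\to0\ \text{ in probability},\qquad\limsup_kJ_1(u_k,v_k)\le J_1(\bar u,\bar v).
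\]
For such a sequence, \eqref{hPi}, Scheff\'e's lemma and \eqref{dom} show that
\begin{equation}\label{mimic}
Z_k:=Z^{u_k,v_k}(T)\to Z^{\bar u,\bar v}(T)\ \text{ in }L^1,\qquad\|u_k\|\text{ is bounded in probability.}
\end{equation}

\begin{theorem}\label{criterion}
Let {\bf(A1)}--{\bf(A3)} hold, and let $(\bar u,\bar v)$ be regular. Suppose that $\|u_k-\bar u\|\to0$ in probability for every sequence $(u_k,v_k)$ which mimics $(\bar u,\bar v)$. Then $(\bar u,\bar v)$ is enforceable.
\end{theorem}

\begin{proof}
Take bounded approximations $(\bar u_k,\bar v_k)$ from Lemma \ref{trunc}(i). Apply Lemma \ref{force} to each of them, with tolerances satisfying $\eps_k(1+\operatorname{ess\,sup}\|\bar v_k\|^2)\to0$. We obtain bounded controls $v_k$ and numbers $\gamma_k>0$. Choose any $u_k\in\Res_{\gamma_k}(v_k)$, and let $u'_k$ be as in that lemma.

The sequence $(u'_k,\bar v_k)$ mimics $(\bar u,\bar v)$, so $\|u'_k-\bar u\|\to0$ in probability. Let $Z_k$ be its terminal densities. By Lemma \ref{basic}(ii), the variables $Z_kc_i(u'_k,\bar v_k)$ and
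\[
\zeta_k=Z_k\big(c_1(u'_k,\bar v_k)+\|\bar v_k\|^2\big)
\]
converge in probability to the corresponding variables for $(\bar u,\bar v)$. By \eqref{f1}, \eqref{f2} and the choice of $\eps_k$, $\limsup\E\zeta_k$ is at most the mean of the limit. Hence $\zeta_k$ converges in $L^1$. By \eqref{dom}, $Z_k|c_i|\le C\zeta_k$, so $J_i(u'_k,\bar v_k)\to J_i(\bar u,\bar v)$. By \eqref{f1}, $J_i(u_k,v_k)$ has the same limit. Since the $u_k$ were arbitrary, the convergence is uniform over $\Res_{\gamma_k}(v_k)$.
\end{proof}

We can now prove the main result for nonlinear systems.

\begin{theorem}\label{main}
Let {\bf(A1)}--{\bf(A3)} hold. Suppose that $\Pi B_1$ is injective, that is, no $w\ne0$ satisfies $h(x+rB_1w)=h(x)$ for all $x\in\R^n$ and $r\in\R$. Then every regular pair is enforceable, and
\[
V^-=V^+=V^0 .
\]
An admissible pair $(u,v)$ is an open-loop Stackelberg equilibrium if and only if $J_2(u,v)=V^0$ and $u$ is an optimal response to $v$.
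\end{theorem}

\begin{proof}
Only the first assertion needs proof. Let $(u_k,v_k)$ mimic $(\bar u,\bar v)$, with states $x_k$ and $\bar x$. Put $w_k=u_k-\bar u$, $U_k(t)=\int_0^tw_kds$ and $\delta_k=x_k-\bar x$. Then
\[
\delta_k(t)=B_1U_k(t)+B_2\int_0^t(v_k-\bar v)ds+I_k(t),
\]
where $dI_k=[b(t,x_k)-b(t,\bar x)]dt+[\sigma(t,x_k)-\sigma(t,\bar x)]dW$ and $I_k(0)=0$. Since $\Pi B_1$ is injective,
\[
|U_k|+|\delta_k|\le C(e_k+|I_k|),\qquad e_k(t):=|\Pi\delta_k(t)|+\Big|\int_0^t(v_k-\bar v)ds\Big| .
\]
Up to the first time at which $e_k=\eps$, Gronwall's inequality gives $\E\sup(|U_k|+|\delta_k|)^2\le C\eps^2$. Since $\|e_k\|_\infty\to0$ in probability, so does $\|U_k\|_\infty+\|\delta_k\|_\infty$.

Below, $o(1)$ means convergence to zero in probability. Let $\bar l_{1u}=l_{1u}(\cdot,\bar x,\bar u,\bar v)$, which lies in $L^2(0,T)$ a.s. By \eqref{mimic}, $\|w_k\|$ is bounded in probability. Approximating $\bar l_{1u}$ by step functions, we obtain $\langle\bar l_{1u},w_k\rangle=o(1)$. The growth and convexity conditions in {\bf(A2)} now give
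\[
c_1(u_k,v_k)=\int_0^Tl_1(t,\bar x,u_k,\bar v)dt+\Phi_1(\bar x(T))+o(1)\ge c_1(\bar u,\bar v)+\kappa\|w_k\|^2+o(1).
\]
Apply Fatou's lemma to the nonnegative variables $Z_k[c_1(u_k,v_k)-1\wedge\kappa\|w_k\|^2]$. Since $\limsup J_1(u_k,v_k)\le J_1(\bar u,\bar v)$, it yields $\E[Z_k(1\wedge\kappa\|w_k\|^2)]\to0$. By \eqref{mimic}, $\|w_k\|\to0$ in probability, and Theorem \ref{criterion} applies.
\end{proof}

\begin{remark}\rm
The scalar sensor $h(x)=\eps/(1+|x|^2)$ satisfies the boundedness assumptions of \cite{ZS}. It has $\Pi=I_n$ for every $n$ and every $\eps\ne0$. With this sensor, the additional hypothesis of Theorem \ref{main} says only that $B_1$ is injective.
\end{remark}

\begin{remark}\rm
Consider the scalar model of \cite[Section 4]{ZS}, with constant coefficients and no control in the diffusion:
\[
dx=(Ax+B_1u+B_2v)dt+\sigma_1x\,dW,\qquad 2c_2=Q_2\|x\|^2+R_2\|v\|^2+G_2x(T)^2 .
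\]
Let $x_0B_1B_2\ne0$, let all weights of both players be positive, and take $h(x)=\eps\tanh x$.

For $\eps=0$ we have $V^->0$. Indeed, the measure is then fixed, so $J_2\le1$ and $u\in\Res_1(v)$ imply $\E[\|u\|^2+\|v\|^2]\le C$. Thus $\E|x(t)-x_0|^2\le Ct$, which bounds $J_2$ away from zero.

For every $\eps\ne0$ we have $V^\pm=0$. Indeed, the pair $u=-x_0(B_1\tau)^{-1}\one_{[0,\tau]}$, $v=0$ has $J_2=O(\tau)$, and Theorem \ref{main} applies. No pair has $J_2=0$, so there is no equilibrium. Hence the solution found in \cite{ZS} does not survive an arbitrarily small dependence of $h$ on the state.
\end{remark}

\section{LQ Stackelberg games with state-dependent observations}

In addition to {\bf(A1)}--{\bf(A3)}, we now assume the following.

\smallskip
{\bf(H)} $b=Ax$ and $\sigma$ is constant. The follower has $l_1=\frac12(x^\top Q_1x+u^\top R_1u)$ and $\Phi_1=\frac12x^\top G_1x$, with constant positive definite $Q_1,R_1,G_1$. The function $l_2$ is the sum of a function of $(t,x,u)$ and a function of $(t,v)$.

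\smallskip
Under {\bf(A3)}(a), the function $h$ may still be nonlinear. We no longer assume that $\Pi B_1$ is injective.

\subsection{The problem of the follower}

Replacing $u$ by $u+w$ adds $\mathcal Lw(t)=\int_0^te^{A(t-s)}B_1w(s)ds$ to the state. Path by path,
\begin{equation}\label{expand}
c_1(u+w,v)=c_1(u,v)+\langle\chi^{u,v},w\rangle+\mathcal Q(w).
\end{equation}
Here $\mathcal Q$ is a deterministic continuous quadratic form with $\mathcal Q(w)\ge\kappa\|w\|^2$, and
\[
\chi^{u,v}(t)=R_1u(t)+B_1^\top\Big[e^{A^\top(T-t)}G_1x(T)+\int_t^Te^{A^\top(s-t)}Q_1x(s)ds\Big].
\]
The inputs along the zero dynamics form the closed subspace
\[
\mathcal N=\{w\in L^2(0,T;\R^{m_1}):\Pi\mathcal Lw\equiv0\}.
\]
The condition $\mathcal N=\{0\}$ is left invertibility of the system $(A,B_1,\Pi)$; see \cite{TSH}. For $h=Hx$, one may replace $\Pi$ by $H$.

For a regular pair $(u,v)$, let $\mathcal H^{u,v}$ be the Hilbert space of $\F^Y_t$-progressive processes $w$ with paths in $\mathcal N$ and $\E^{u,v}\|w\|^2<\infty$. These deviations are invisible, since $\PP^{u+w,v}=\PP^{u,v}$. We call $(u,v)$ {\it stable} if none of them lowers the follower's cost. By \eqref{expand}, this is equivalent to the first-order condition
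\begin{equation}\label{stable}
\E^{u,v}\langle\chi^{u,v},w\rangle=0\qquad\text{for all }w\in\mathcal H^{u,v}.
\end{equation}

\begin{lemma}\label{near}
Bounded functions are dense in $\mathcal N$, and bounded processes are dense in $\mathcal H^{u,v}$. If $u\in\Res_\gamma(v)$, there is $w^*\in\mathcal H^{u,v}$ such that $(u+w^*,v)$ is stable and $\E^{u,v}\|w^*\|^2\le\gamma/\kappa$.
\end{lemma}

\begin{proof}
We recall a standard construction from geometric control theory \cite{TSH}. Put $\mathcal V_0=\Lambda_0$ and $\mathcal V_{k+1}=\{y\in\Lambda_0:Ay\in\mathcal V_k+\operatorname{Im}B_1\}$. These subspaces decrease to a subspace $\mathcal V$ with $A\mathcal V\subset\mathcal V+\operatorname{Im}B_1$. Choose a matrix $F$ with $(A+B_1F)\mathcal V\subset\mathcal V$. The Volterra map $w\mapsto r=w-F\mathcal Lw$ and its inverse are causal, and are bounded on $L^2$ and on $L^\infty$. The path $\delta=\mathcal Lw$ solves $\dot\delta=(A+B_1F)\delta+B_1r$.

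If $w\in\mathcal N$, then $\delta$ stays in every $\mathcal V_k$ by induction, so $B_1r\in\mathcal V$ a.e. Conversely, if $B_1r\in\mathcal V$ a.e., then $\delta$ stays in $\mathcal V$, so $w\in\mathcal N$. Replacing $r$ by $r\one_{\{|r|\le k\}}$ proves both density statements.

If $u\in\Res_\gamma(v)$ and $w\in\mathcal H^{u,v}$ is bounded, then $(u+w,v)$ is admissible. By density, $J_1(u,v)\le J_1(u+w,v)+\gamma$ for all $w\in\mathcal H^{u,v}$. Let $w^*$ minimize the coercive quadratic functional $J_1(u+\cdot\,,v)$ on this space. Then $(u+w^*,v)$ is stable, and $\E^{u,v}\mathcal Q(w^*)=J_1(u,v)-J_1(u+w^*,v)\le\gamma$.
\end{proof}

\subsection{The problem of the leader}

The next theorem shows that \eqref{stable} is the only constraint which the follower imposes on the leader.

\begin{theorem}\label{formula}
Let {\bf(A1)}--{\bf(A3)} and {\bf(H)} hold. Then every stable pair is enforceable, and
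\begin{equation}\label{value}
V^-=V^+=\inf\{J_2(u,v):(u,v)\text{ is stable}\}.
\end{equation}
This value equals $V^0$ for every cost of the leader allowed by {\bf(A2)} and {\bf(H)} if and only if $\mathcal N=\{0\}$.
\end{theorem}

\begin{proof}
Let $(\bar u,\bar v)$ be stable, with measure $\bar\PP$ and gradient $\bar\chi$. Let $(u_k,v_k)$ mimic it, and put $w_k=u_k-\bar u$. Then $\|\Pi\mathcal Lw_k\|\to0$ in probability.

Let $\hat Z_k(t)$ be the density of $\PP^{u_k,v_k}$ with respect to $\bar\PP$ on $\F^Y_t$, and put $\tilde w_k(t)=w_k(t)\one_{\{\hat Z_k(t)\ge1/2\}}$. By \eqref{mimic} and Doob's inequality, $\tilde w_k=w_k$ with probability tending to one. Since $u_k$ is $\F^Y_t$-adapted,
\[
\bar\E\|\tilde w_k\|^2\le4\E^{u_k,v_k}\|u_k\|^2+2\bar\E\|\bar u\|^2\le C.
\]
The sequence $\Pi\mathcal L\tilde w_k$ is bounded in $L^2(\bar\PP\otimes dt)$ and tends to zero in measure, so it tends to zero weakly. Hence every weak limit point of $\tilde w_k$ lies in $\mathcal H^{\bar u,\bar v}$. By \eqref{stable}, $\bar\E\langle\bar\chi,\tilde w_k\rangle\to0$.

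By \eqref{mimic}, there are $\eps_k\to0$ and events $\Omega_k$, with $\bar\PP(\Omega_k)\to1$, on which
\[
\tilde w_k=w_k,\qquad Z_k\ge(1-\eps_k)Z^{\bar u,\bar v}(T),\qquad|c_1(u_k,v_k)-c_1(u_k,\bar v)|\le\eps_k .
\]
Using $c_1\ge0$ and \eqref{expand}, and the Cauchy--Schwarz inequality on $\Omega_k^c$, we obtain
\[
\frac{J_1(u_k,v_k)}{1-\eps_k}\ge\bar\E\big[\one_{\Omega_k}c_1(u_k,\bar v)\big]-\eps_k\ge J_1(\bar u,\bar v)+\kappa\bar\E\big[\one_{\Omega_k}\|w_k\|^2\big]+o(1).
\]
Thus $\|w_k\|\to0$ in probability. By Theorem \ref{criterion}, $(\bar u,\bar v)$ is enforceable. So $V^+$ is at most the infimum in \eqref{value}.

Conversely, fix $v$, let $\gamma\le1$ and $u\in\Res_\gamma(v)$, and take $w^*$ from Lemma \ref{near}. The measure is unchanged by $w^*$. By {\bf(A2)} and the form of $l_2$,
\[
|J_2(u+w^*,v)-J_2(u,v)|\le C\sqrt\gamma\,\big(1+J_1(u,v)\big)^{1/2}.
\]
The right side tends to zero with $\gamma$, uniformly over $\Res_\gamma(v)$. So $V^-$ is at least the infimum in \eqref{value}.

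If $\mathcal N=\{0\}$, every regular pair is stable, and \eqref{value} equals $V^0$ by Lemma \ref{trunc}(i). Otherwise, choose a bounded nonzero $w_0\in\mathcal N$. The quantity $\E^{u,v}\langle\chi^{u,v},w_0\rangle$ is a fixed continuous affine function of the mean controls $(\E^{u,v}u,\E^{u,v}v)\in L^2\times L^2$. Its values at $(w_0,0)$ and $(0,0)$ differ by $2\mathcal Q(w_0)>0$. So it is nonzero at one of these points, say $(u_0,0)$. For the cost $c_2=\|u-u_0\|^2+\|v\|^2$ we have $V^0=0$. By \eqref{stable} and Jensen's inequality, the infimum in \eqref{value} is positive.
\end{proof}

For constant $h$, stable pairs are just optimal responses, and \eqref{value} is the usual Stackelberg problem. From now on the leader's cost is
\begin{equation}\label{quad}
c_2=\frac12\int_0^T\big(x^\top Q_2x+u^\top Su+v^\top R_2v\big)dt+\frac12x(T)^\top G_2x(T),
\end{equation}
with constant symmetric matrices $Q_2,S,G_2\ge0$ and $R_2>0$. The cost in \cite{ZS} has $S=0$.

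\begin{theorem}\label{none}
Let {\bf(A1)}--{\bf(A3)}, {\bf(H)} and \eqref{quad} hold, and let $B_1$ be injective. Suppose that either $h=Hx$ with $H$ injective, or $n=d_2=1$ and $h$ is strictly monotone. Put
\[
\Xi=SR_1^{-1}B_1^\top G_1-B_1^\top G_2 .
\]
If $\Xi\sigma\neq0$, then no open-loop Stackelberg equilibrium exists.
\end{theorem}

\begin{proof}
Suppose that $(u,v)$ is an equilibrium, with state $x$ and expectation $\bar\E$. Here $\Pi=I_n$. By Theorem \ref{main}, $u$ minimizes both $J_1(\cdot,v)$ and $J_2(\cdot,v)$ over $\mathcal U_1(v)$.

Fix $t_0<T$ and a bounded $\F^Y_{t_0}$-measurable vector $\zeta$. For $\tau<T-t_0$, put $w=\zeta\one_{(T-\tau,T]}$. The perturbation $\eps w$, with $|\eps|\le1$, changes $h(x)$ by at most $C|\eps|\tau$, and only on $(T-\tau,T]$. Thus $(u+\eps w,v)$ is admissible, and
\[
\bar\E\big|Z^{u+\eps w,v}(T)/Z^{u,v}(T)-1\big|^2\le C\eps^2\tau^3 .
\]
By admissibility, $c_1$ is square integrable. Using \eqref{expand} and letting $\eps\to0$ from both sides, we obtain $|\bar\E\langle\chi^{u,v},w\rangle|\le C\tau^{3/2}$. The same argument applies to $J_2$. With $u_\tau=\tau^{-1}\int_{T-\tau}^Tu\,dt$, it follows that, as $\tau\to0$,
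\[
\bar\E\big[\zeta^\top(R_1u_\tau+B_1^\top G_1x(T))\big]\to0,\qquad\bar\E\big[\zeta^\top(Su_\tau+B_1^\top G_2x(T))\big]\to0 .
\]
Replace $\zeta$ by $R_1^{-1}S\zeta$ in the first relation and subtract the second. This gives $\bar\E[\zeta^\top\Xi x(T)]=0$. Letting $t_0\uparrow T$, we get
\begin{equation}\label{zero}
\bar\E[\Xi x(T)\,|\,\F^Y_T]=0 .
\end{equation}
The state and observation equations give, as $\tau\to0$,
\begin{equation}\label{cov}
\begin{aligned}
\tau^{-1}\bar\E\big[x(T)(Y(T)-Y(T-\tau))^\top\big]&\to\bar\E\big[x(T)h(x(T))^\top\big],\\
\tau^{-1}\bar\E\big[x(T)(W(T)-W(T-\tau))^\top\big]&\to\sigma .
\end{aligned}
\end{equation}
Indeed, $W$ and $W^{u,v}$ are independent, and the integral of the drift over $(T-\tau,T]$ has covariance $O(\tau^{3/2})$ with their increments.

By \eqref{zero} and the first limit, $\Xi\bar\E x(T)=0$ and $\Xi\bar\E[x(T)h(x(T))^\top]=0$. If $h=Hx$ with $H$ injective, then $\Xi\bar\E[x(T)x(T)^\top]=0$, so $\Xi x(T)=0$ a.s. In the scalar case we get $\bar\E[x(T)(h(x(T))-h(0))]=0$, so $x(T)=0$ a.s. In both cases the second limit in \eqref{cov} gives $\Xi\sigma=0$, a contradiction.
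\end{proof}

\subsection{The role of asymmetric information}

Let $V_Y^-$ be defined like $V^-$, but with the leader restricted to $\F^Y_t$-progressive controls. We take $\sigma=0$, so that $W$ affects the game only if the leader chooses to use it. The proof below adapts the point of Holmstr\"om and Milgrom \cite{HM} to a hidden state: a follower who sees the risk of punishment rising can undo his deviation in time.

\begin{theorem}\label{sym}
Let {\bf(H)} and \eqref{quad} hold with $n=m_1=m_2=d_2=1$ and $\sigma=0$. Let $h$ be Lipschitz and nonconstant. Suppose that $x_0B_1B_2\ne0$, $S>0$ and $SG_1\ne R_1G_2$. Then
\[
V^-=V^+=V^0<V_Y^- .
\]
\end{theorem}

\begin{proof}
The equalities follow from Theorem \ref{main}. Now $c_1$ and $c_2$ are deterministic quadratic functionals of the control paths. Let $(u^*,v^*)$ minimize $c_2$, with state $x^*$. Then $V^0=c_2(u^*,v^*)$, and for some $c>0$,
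\begin{equation}\label{sc}
c_2(u,v)\ge V^0+c\big(\|u-u^*\|^2+\|v-v^*\|^2\big).
\end{equation}
The minimizer is a linear state feedback, so $x^*(T)\ne0$. Also $Su^*(T)=-B_1G_2x^*(T)$. The continuous function $\chi^{u^*,v^*}$ therefore takes the value $B_1(G_1-R_1G_2/S)x^*(T)\neq0$ at $T$. So there is a bounded deterministic $w_0$ with
\[
2\gamma_0:=c_1(u^*,v^*)-c_1(u^*+w_0,v^*)>0 .
\]
Let $(u,v)$ be admissible, with $v$ adapted to $\F^Y_t$ and $J_2(u,v)\le V^0+\eps$, where $0<\eps\le1$. We show that $u\notin\Res_{\gamma_0}(v)$ if $\eps$ is below a threshold independent of $(u,v)$. This proves the theorem.

The density $Z^{u,v}$ is $\F^Y_t$-adapted. Hence $W^{u,v}$ has the martingale representation property in this filtration under $\PP^{u,v}$, and we can write
\[
M(t)=\eps+\E^{u,v}\big[\|u-u^*\|^2+\|v-v^*\|^2\,\big|\,\F^Y_t\big],\qquad dM=z\,dW^{u,v}.
\]
By \eqref{sc}, $M(0)\le C\eps$. Put $\delta_0=\mathcal Lw_0$, and define
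\[
\phi(t)=\Big(1-\int_0^tM^{2/3}ds\Big)^+,\qquad u'=u+\phi w_0+\dot\phi\,\delta_0/B_1 .
\]
Then $x^{u',v}=x^{u,v}+\phi\delta_0$. So $g=h(x^{u',v})-h(x^{u,v})$ satisfies $|g|\le C_1\phi$, where $C_1=L\|\delta_0\|_\infty>0$. Since $g$ is bounded and $M$ has all moments, $(u',v)$ is admissible. Under $\PP^{u',v}$, the process $M$ has drift $zg$.

Let $K=3C_1$ and $\Psi=M+K\phi M^{2/3}$. Where $\phi>0$ we have $\dot\phi^2=M^{4/3}$, and the drift of $\Psi$ under $\PP^{u',v}$ is
\[
\begin{aligned}
&zg\Big(1+\frac23K\phi M^{-1/3}\Big)-\frac K9\phi M^{-4/3}z^2-K\dot\phi^2\\
&\qquad\le\frac{9C_1^2}{2K}\phi M^{4/3}+2C_1^2K\phi^3M^{2/3}-K\dot\phi^2\le2C_1^2\Psi-\frac K2\dot\phi^2 .
\end{aligned}
\]
The first inequality comes from maximizing over $z$. Where $\phi=0$, the drift and $\dot\phi$ vanish, so the final bound still holds. By localization, Gronwall's inequality and Fatou's lemma,
\[
\E^{u',v}\big[M(T)+\|\dot\phi\|^2\big]\le C\Psi(0)\le C\eps^{2/3}.
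\]
Since $\|1-\phi\|_\infty\le\sqrt T\|\dot\phi\|$, this gives $\E^{u',v}[\|u'-u^*-w_0\|^2+\|v-v^*\|^2]\le C\eps^{2/3}$. Consequently
\[
J_1(u',v)=c_1(u^*+w_0,v^*)+O(\eps^{1/3}),\qquad J_1(u,v)=c_1(u^*,v^*)+O(\eps^{1/2}).
\]
For small $\eps$, the control $u'$ improves on $u$ by more than $\gamma_0$.
\end{proof}

\section{Concluding remarks}

Under {\bf(A1)}--{\bf(A3)}, the leader in the game of Zheng and Shi can prescribe, at negligible cost, every component of the state on which the sensor depends. The size of the observation noise does not limit this ability. When $\Pi B_1$ is injective, her value is the team value. In the LQ case with additive noise, it is the value of a team problem with the single first-order constraint \eqref{stable}. These problems have a nonclassical information structure, and we do not claim to solve them in closed form.

The approximating controls are bounded, but we give no bound that is uniform in the accuracy. Constraints on the leader's control, and controls entering the diffusion coefficient or the observation drift, are not covered. It would be interesting to find how fast the leader's value approaches the values above when a bound on her control is relaxed.

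\end{document}
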